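# Sharp Sample Complexity of Reward Recovery via Causal Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal augmentation trains a reward model on pairs of answers that differ in one causal attribute. Srivastava et al. (2025) analyze it with $k$ causal and $\ell$ spurious Boolean attributes, a quadratic reward, and the interpolant of least $\ell_1$ norm. Their argument uses order $k^2\log(k+\ell)$ pairs and gives exact recovery only for rewards with $O(k)$ terms.

We show that the same estimator is governed by a parameter $\alpha$ of the reward's interaction graph, which we call its *load*. Under a nondegeneracy condition, $O(k\alpha\log(k+\ell))$ pairs give exact recovery. This is $O(k\sqrt s\log(k+\ell))$ for any reward with $s$ terms, and $O(k^2\log(k+\ell))$ for every quadratic reward. For uniform attributes with $\ell\ge k^2$ and $\alpha\gg\log\log\ell$, we locate the threshold exactly: it is $(2+o(1))\,k\alpha\log(\ell/\alpha)$ for each individual reward. Finally, we give a sample size that does not depend on $\ell$ and works against adversarial spurious attributes, up to duplicated feature columns.

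## 1. Introduction

A reward model fitted to preference data may score length, layout or tone because these happen to accompany good answers. CROME (Srivastava et al., 2025) counters this with counterfactual pairs in which a single quality attribute has been changed. Its theoretical support is a sparse recovery theorem. If $\theta$ is the coefficient vector of the true reward, the interpolant $\hat\theta$ of least $\ell_1$ norm on $m$ pairs is stated to satisfy, with high probability,

$$\|\hat\theta-\theta\|_2\le c_3\,\|\theta_{\mathcal N^c}\|_1\Big(\frac4k+\sqrt{\frac{8\log(k+\ell)}{m}}\Big),\tag{1}$$

where $\mathcal N$ indexes the $c_2k$ largest coefficients and $c_2<1/80$.

This leaves much undecided. For a dense reward the bound does not vanish as $m\to\infty$. Its coherence argument needs $m\gtrsim k^2\log(k+\ell)$, and no lower bound accompanies it. Moreover, (1) is stated without conditions on $m$ or on the law of the attributes, and it fails unless both are restricted (Proposition 5 and the remark before its proof). We therefore ask:

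> How many counterfactual pairs does $\ell_1$ minimization need to find a given reward, and how far can spurious attributes increase that number?

Our contributions are as follows.

1. **Exact Recovery at Every Sparsity.** With $O(k\alpha\log(k+\ell))$ pairs, all rewards of load at most $\alpha$ are recovered, and nearby rewards are recovered stably (Theorem 2). The spurious attributes may depend on each other arbitrarily. At the sample size behind (1), the error is zero for every quadratic reward.
2. **The Exact Threshold.** For uniform attributes, we prove that success and failure are separated at $2k\alpha\log(\ell/\alpha)$ pairs (Theorem 3).
3. **No Dependence on the Spurious Dimension.** A sample size determined by the causal side alone suffices against any number of adversarial spurious attributes (Theorem 4).
4. **Higher Degrees.** For uniform attributes, recovery extends to polynomials of any degree (Corollary 1). Srivastava et al. suggest this extension without proof.

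## 2. Related Works

The closest work is Theorem 2 of Srivastava et al. (2025), whose model and estimator we keep. Later causal approaches to reward modeling propose other training methods (Yang et al., 2026; Lu et al., 2026), and we know of none that sharpens (1). Joshi and He (2021) analyze counterfactual augmentation in a linear Gaussian model. Sparse polynomials have been learned from function values (Kocaoglu et al., 2014; van Doornmalen et al., 2026) and from values together with gradients (Adcock and Sui, 2017).

General compressed sensing theory covers uniform attributes once the columns are rescaled. It asks for order $ks\log(k+\ell)$ pairs (Candès and Plan, 2011). For random signs, the support-dependent theory of Adcock et al. (2018) asks for $k\Delta$ pairs times logarithms, where $\Delta$ is the maximum degree of the interaction graph. The load is $O(\min\{\Delta,\sqrt s\})$ and can be far smaller than both.

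Reading an edge from its easier endpoint is an old idea in Hessian estimation (Powell and Toint, 1979), and symmetry is also used in graph recovery (Li et al., 2019). Musco and Ramesh (2026) show that the degeneracy of a given sparsity pattern governs the number of matrix–vector queries. Our Proposition 5 uses the same dimension count as their lower bound. In our problem the pattern is unknown, the design is random, and the decoder is prescribed. Theorem 3 is the counterpart, for this coupled design, of the Gaussian threshold $2s\log(p/s)$ in dimension $p$ (Donoho and Tanner, 2009).

We borrow several techniques: one-sided empirical process bounds (Lecué and Mendelson, 2017), inexact dual certificates (Gross, 2011; Candès and Plan, 2011), and bounded-outdegree orientations (Hakimi, 1965). Lemma 4 is a fixed-vector form of the $\ell_1$ quotient property (Litvak et al., 2005; Guédon et al., 2019). Its constant comes from the entropy function of Dyer et al. (1992), and its proof truncates importance weights as in Chatterjee and Diaconis (2018).

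## 3. Causal Framework for Reward Recovery

### 3.1 Counterfactual Pairs and the Estimator

An answer has causal attributes $C\in\{\pm1\}^k$ and spurious attributes $S\in\{\pm1\}^\ell$. We take $k\ge2$ and write $N=k+\ell$. The true reward is

$$R^*=\sum_i\theta_iC_i+\sum_{i<j}\theta_{ij}C_iC_j .$$

The learner fits a polynomial in all monomials of degree one or two in $(C,S)$, and we extend $\theta$ by zeros to these monomials. A pair consists of a sampled answer and its copy with one random causal attribute negated. Each row of $\mathbf F$ lists the changes in the monomials across one pair. The estimator is basis pursuit:

$$\hat\theta\in\arg\min\{\|b\|_1:\ \mathbf Fb=\mathbf F\theta\}.\tag{BP}$$

### 3.2 The Load of a Reward

Write $i\in e$ if $C_i$ is a factor of the monomial $e$. Let $E$ be a set of monomials in $C$. A *split* of $E$ is a family of shares $v_{i,e}\ge0$ with $\sum_{i\in e}v_{i,e}=1$ for each $e\in E$. The *load* of $E$ is

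$$\alpha(E)=\min_{v}\ \max_{i}\sum_{e\in E,\ e\ni i}v_{i,e}^2 .$$

The load of a reward is the load of its support. It is comparable to the density of the densest subgraph (Lemma 1).

For example, a forest of interactions has load at most $1$. An $r$-regular graph has load $r/4$: each edge adds at least $1/2$ to the sum over all attributes, and equal shares attain this. Linear terms add at most $1$.

## 4. Theoretical Analysis

**Intuition and Analytical Approach.** A pair that flips $C_i$ gives one equation in the coefficients of the monomials containing $C_i$. The data thus form $k$ regressions. A true interaction $C_iC_j$ serves two of them but is charged once in the objective, whereas a proxy $C_iS_u$ serves only one. The two endpoints of an interaction can therefore share the work of certifying it. An attribute with shares $v_{i,e}$ needs roughly $2\sum_ev_{i,e}^2\log\ell$ pairs, and the load measures the best division of this work.

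### 4.1 Main Theoretical Result (Informal)

> **Theorem 1 (Informal Statement).** Let the reward have load $\alpha$.
>
> 1. For nondegenerate attributes, (BP) is exact with $O(k\alpha\log N)$ pairs.
> 2. For uniform attributes with $\ell\ge k^2$ and $\alpha\gg\log\log\ell$, (BP) succeeds above $(1+\epsilon)\,2k\alpha\log(\ell/\alpha)$ pairs and fails below $(1-\epsilon)\,2k\alpha\log(\ell/\alpha)$.
> 3. For uniform causal attributes and arbitrary spurious ones, (BP) is exact up to duplicated columns with $O(k\Delta^2 16^{\alpha}\log k)$ pairs. Exponential dependence on $\alpha$ is unavoidable here.

The formal versions are Theorems 2–4 in Appendix B.

**Implications:** Part 1 compares with (1) as follows.

| Reward | Claim of (1) at $m\asymp k^2\log N$ | Pairs sufficient for exact recovery |
|---|---|---|
| Forest or planar interactions | exact if $s<c_2k$ | $O(k\log N)$ |
| Any $s<c_2k$ terms | exact | $O(k^{3/2}\log N)$ |
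| Any $s$ terms | error $O(\lVert\theta_{\mathcal N^c}\rVert_1/k)$ | $O(k\sqrt s\log N)$ |
| Dense, bounded coefficients | error $O(k)$ | $O(k^2\log N)$ |

By Proposition 5, no estimator improves the last column by more than the logarithm.

> **Key Takeaway:** The budget for causal augmentation is set by the densest cluster of interacting causal attributes. A single attribute that interacts with all the others costs almost nothing.

## 5. Discussion, Conclusion and Future Work

We have determined how many counterfactual pairs basis pursuit needs in the Boolean model of CROME, including the leading constant for uniform attributes in the range of Theorem 3. All three guarantees rest on the fact that a causal interaction is observed from both of its endpoints.

**Future Work.** It would be useful to know whether the load also gives the threshold under Bradley–Terry labels, and what happens when an intervention moves some spurious attributes.

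---

# Supplementary Material

Appendix A lists what is left open. Appendix B contains the formal statements and all proofs.

## A. Limitations

- **Idealized Model.** As in the analysis of CROME, counterfactuals are perfect and reward differences are observed exactly. We report no experiments.
- **Role of the Estimator.** (BP) treats all monomials alike. A learner that deletes the spurious columns beforehand is in the case $\ell=0$, so the factor $\log\ell$ is specific to the estimator.
- **Range of the Threshold.** We do not determine the constant for $\ell<k^2$, or for $\alpha$ comparable to $\log\log\ell$.
- **Rate Before Exact Recovery.** Relative to the $\ell_1$ tail, our $\ell_2$ bound on the interactions decays as $\sqrt{k\log N/m}$, against a lower bound of $k/m$. We close this gap, up to a logarithm, only for $\ell=0$.

## B. Theoretical Analysis

### B.1 Formal Setup

**Assumption 1 (Counterfactual pairs).** The answers $(C_t,S_t)$, $t\le m$, are i.i.d. The indices $I_t$ are i.i.d., uniform on $[k]$, and independent of the answers. Pair $t$ negates causal attribute $I_t$ and keeps all other attributes fixed.

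This is the model of Srivastava et al. (2025), and it is in force throughout. The letters $K$ and $c$ denote positive absolute constants that may change between occurrences.

Monomials with no causal factor have zero columns. Every minimizer gives them weight zero, so we discard them. Put $T_i=\{t:I_t=i\}$ and $n_i=|T_i|$. For a coefficient vector $h$, let

$$h^{(i)}=(h_e)_{e\ni i}\in\mathbb R^N,\qquad \|h\|_{2,1}=\sum_i\|h^{(i)}\|_2 .$$

The vector $h^{(i)}$ consists of the coefficient $h_i$ of $C_i$, the coefficients $H_i=(h_{ij})_j$ of the $C_iC_j$ (with the convention $h_{ii}=0$), and the coefficients $\gamma_i$ of the $C_iS_u$. With $H=(h_{ij})_{i<j}$, we have $\sum_i\|H_i\|_1=2\|H\|_1$.

Let $Z_t\in\{\pm1\}^N$ list the values of $e/C_{I_t}$ on answer $t$, for $e\ni I_t$. Entry $t$ of $\mathbf Fh$ is $\pm2\langle h^{(I_t)},Z_t\rangle$. Hence $h\in\ker\mathbf F$ if and only if

$$\langle h^{(i)},Z_t\rangle=h_i+\langle H_i,C_t\rangle+\langle\gamma_i,S_t\rangle=0\qquad\text{for all } i\text{ and } t\in T_i.\tag{2}$$

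For $U\subseteq[k]$, let $E[U]$ be the monomials of $E$ whose factors all lie in $U$. Put $\rho(E)=\max_{U\ne\emptyset}|E[U]|/|U|$.

**Lemma 1.** Let $E$ be a nonempty set of causal monomials of degree one or two, with $\alpha=\alpha(E)$ and $\rho=\rho(E)$.

(a) $\sqrt\alpha=\max\{\|g\|_1:\operatorname{supp}g\subseteq E,\ \|g\|_{2,1}=1\}$.

(b) Each $e\in E$ can be assigned to one of its factors so that no attribute receives more than $\lceil\rho\rceil$ monomials. Also $\rho/2\le\alpha\le\lceil\rho\rceil$.

(c) $\rho\le\min\{\sqrt{|E|/2}+1/2,\ (k+1)/2\}$. In particular $\alpha\le k$.

*Proof.* (a) An optimal split and Cauchy–Schwarz give

$$\|g\|_1=\sum_i\sum_{e\ni i}v_{i,e}|g_e|\le\sqrt\alpha\,\|g\|_{2,1}.$$

Conversely, call the maximum $M$. The map $g\mapsto(g^{(i)})_i$ embeds $\mathbb R^E$ in an $\ell_1$-sum of Euclidean spaces, and the functional $\sum_eg_e$ has norm $M$ on the image. Hahn–Banach gives vectors $v_i$ with $\|v_i\|_2\le M$ and $\sum_{i\in e}v_{i,e}=1$. Taking positive parts and renormalizing yields a split without increasing any $|v_{i,e}|$. So $\alpha\le M^2$.

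(b) Any subset of $E$ whose factors form the set $U$ has at most $\rho|U|$ elements. Hall's theorem, with $\lceil\rho\rceil$ copies of each attribute, gives the assignment. It is a split, so $\alpha\le\lceil\rho\rceil$. For the lower bound apply (a) to the indicator $g$ of $E[U]$, which satisfies $\|g\|_{2,1}\le\sqrt{2|U|\,|E[U]|}$.

(c) Use $|E[U]|\le\min\{|E|,\ |U|(|U|+1)/2\}$. ∎

Besides the Chernoff, Hoeffding and bounded differences inequalities, we use four standard facts. In them the $\xi_t$ are independent fair signs.

- **(F1) Symmetrization and contraction** (Boucheron et al., 2013, Lemma 11.4 and Theorem 11.6). For independent $Z_t$, bounded functions $f_{h,t}$, and a 1-Lipschitz $\phi$ with $\phi(0)=0$,
$$\mathbb E\sup_h\sum_t\big[\mathbb E\phi(f_{h,t}(Z_t))-\phi(f_{h,t}(Z_t))\big]\le2\,\mathbb E\sup_h\sum_t\xi_tf_{h,t}(Z_t).$$
- **(F2) Khintchine's inequality** (Szarek, 1976). The variable $|w_0+\sum_{j\ge1}w_j\xi_j|$ has the law of $|\sum_{j\ge0}w_j\xi_j|$, whose mean is at least $\|w\|_2/\sqrt2$.
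- **(F3) Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.1 and Lemma 2.7.7). For independent $Y_t$ with $\|Y_t\|_{\psi_1}\le b_t$, with probability at least $1-2\mathrm e^{-x}$,
$$\Big|\sum_t(Y_t-\mathbb EY_t)\Big|\le K\big(\sqrt x\,\|b\|_2+x\|b\|_\infty\big).$$
Also $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.
- **(F4) Singular values** (Vershynin, 2018, Theorem 4.6.1). An $n\times\ell$ matrix $M$ of independent fair signs with $n\le c\ell$ satisfies $MM^\top\succeq(\ell/4)\,\mathrm{Id}$ with probability at least $1-2\mathrm e^{-c\ell}$.

**Lemma 2.** Let $Z_1,\dots,Z_n$ be i.i.d. in $[-1,1]^p$, and let $\phi(x)$ be $|x|$ or $x_+$. With probability at least $1-\delta$, every $w\in\mathbb R^p$ satisfies

$$\frac1n\sum_t\phi(\langle w,Z_t\rangle)\ge\mathbb E\phi(\langle w,Z_1\rangle)-4\sqrt{\frac{\log(2p/\delta)}n}\,\|w\|_1 .$$

*Proof.* By homogeneity, take $\|w\|_1\le1$. By (F1), the largest deficit has mean at most $2\,\mathbb E\|\frac1n\sum_t\xi_tZ_t\|_\infty\le2\sqrt{2\log(2p)/n}$. One sample changes this deficit by at most $1/n$. Bounded differences therefore adds $\sqrt{\log(1/\delta)/(2n)}$. ∎

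### B.2 Recovery under Dependent Attributes

**Assumption 2 (Nondegeneracy).** For some $\kappa\in(0,1]$ and $\eta\in(0,1/2]$:

1. $\mathbb E|w_0+\langle w,C\rangle+\langle\gamma,S\rangle|\ge\kappa\|w\|_2$ for all $w_0,w,\gamma$.
2. $|\mathbb EC_j|\le\frac12-\eta$ for all $j$, and $|\mathbb ES_u|\le1-\eta$ for all $u$.

**Remark:** The right side of item 1 does not involve $\gamma$, so spurious attributes may even duplicate one another. Item 1 holds when each causal attribute has its own noise. Precisely, suppose that given $S$ and some latent variable, the $C_j$ are independent and take each value with probability at least $p$. Then $C_j$ can be generated as a fresh fair sign $\xi_j$ whenever an independent Bernoulli($2p$) variable $B_j$ equals one. Symmetry, Jensen's inequality and (F2) bound the left side of item 1 below by

$$\mathbb E\Big|\sum_jB_jw_j\xi_j\Big|\ge2p\,\mathbb E\Big|\sum_jw_j\xi_j\Big|\ge\sqrt2\,p\,\|w\|_2 .$$

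For $a\ge1$, define the tail

$$\sigma_a(\theta)=\min\Big\{\sum_{\{i,j\}\notin E}|\theta_{ij}|:\ E\text{ a set of causal pairs},\ \alpha(E)\le a\Big\}.$$

**Theorem 2.** Suppose Assumption 2 holds, $a\ge1$, $\delta\in(0,1)$, and $m\ge K(\kappa\eta)^{-2}\,ka\log(N/\delta)$. With probability at least $1-\delta$, for all rewards $\theta$ simultaneously, every minimizer of (BP) satisfies

$$\|\hat\theta-\theta\|_1\le\frac{16}{\eta}\,\sigma_a(\theta),\qquad \sum_i\Big(\sum_{j\ne i}(\hat\theta_{ij}-\theta_{ij})^2\Big)^{1/2}\le\frac{\sigma_a(\theta)}{\sqrt a}.$$

In particular, every reward of load at most $a$ is recovered exactly.

**Remark:** By Lemma 1, $a=3\sqrt s$ covers all rewards with $s$ terms, and $a=k$ covers all rewards. The first bound also controls the error of the fitted reward at every $(C,S)$, so it survives any shift in the spurious attributes.

*Proof.* Put $\tau=\kappa\eta/(24\sqrt a)$. By Chernoff's bound, all $n_i\ge m/(2k)$ with probability at least $1-\delta/3$. Condition on such indices. Lemma 2, Hoeffding's inequality and a union bound show that, outside probability $2\delta/3$, two things hold on every $T_i$:

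- Lemma 2 holds for $\phi=|\cdot|$ with error at most $\tau\|w\|_1$.
- The empirical mean of every attribute is within $\tau\le\eta/2$ of its true mean.

Let $h=\hat\theta-\theta\in\ker\mathbf F$ and $q=\|H\|_1+\sum_i\|\gamma_i\|_1$. Averaging (2) over $T_i$ gives

$$|h_i|\le\tfrac{1-\eta}2\|H_i\|_1+(1-\tfrac\eta2)\|\gamma_i\|_1 .$$

Therefore

$$\sum_i|h_i|\le(1-\eta/2)\,q,\qquad \sum_i\|h^{(i)}\|_1\le3q.\tag{3}$$

By (2), the empirical mean in Lemma 2 vanishes at $w=h^{(i)}$. So $\kappa\|H_i\|_2\le\tau\|h^{(i)}\|_1$, and summing gives

$$\sum_i\|H_i\|_2\le\frac{\eta q}{8\sqrt a}.\tag{4}$$

Let $E$ attain $\sigma=\sigma_a(\theta)$. Lemma 1(a) and (4) give $\|H_E\|_1\le\eta q/8$. The quantity $|\theta_e+h_e|-|\theta_e|$ is at least $-|h_e|$, and also at least $|h_e|-2|\theta_e|$. Use the first bound on $E$ and on the linear terms, and the second elsewhere:

$$0\ge\|\hat\theta\|_1-\|\theta\|_1\ge q-2\|H_E\|_1-\sum_i|h_i|-2\sigma\ge\frac{\eta q}4-2\sigma .$$

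Thus $q\le8\sigma/\eta$. The first claim follows because $\|h\|_1\le2q$ by (3), and the second follows from (4). ∎

**Remark:** If $\ell=0$, then $|h_i|\le\|H_i\|_1$, so $\|H_i\|_2\le(2\tau/\kappa)\|H_i\|_1\le\|H_i\|_1/\sqrt a$. Minkowski's inequality and $h_{ij}=h_{ji}$ give $(\sum_i\|H_i\|_1^2)^{1/2}\le\sum_j\|H_j\|_2$. Hence $\|H\|_2\le\sigma_a(\theta)/a$, which is a rate of order $k\log k/m$.

**Corollary 1 (Degree $d$).** Let the attributes be independent and uniform, and let the true and fitted rewards have degree at most $d$. Suppose $a\ge1$ and $m\ge Kd^39^d\,ka\log(N/\delta)$. With probability at least $1-\delta$, we have $\|\hat\theta-\theta\|_1\le4\|\theta_{E^c}\|_1$ for every $\theta$, every minimizer, and every set $E$ of causal monomials with $\alpha(E)\le a$.

*Proof.* Now $Z_t$ lists at most $N^{d-1}$ distinct monomials of degree at most $d-1$. A polynomial $f$ of this degree obeys Bonami's inequality $\|f\|_{L^4}\le3^{(d-1)/2}\|f\|_{L^2}$ (O'Donnell, 2014, Chapter 9). Hölder's inequality then gives $\|f\|_{L^1}\ge3^{1-d}\|f\|_{L^2}$.

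As above, Chernoff's bound and Lemma 2 give $\|h^{(i)}\|_2\le\|h^{(i)}\|_1/(4d\sqrt a)$ for all $i$ and all $h\in\ker\mathbf F$. The Cauchy–Schwarz step of Lemma 1(a) holds in any degree, and $\sum_i\|h^{(i)}\|_1\le d\|h\|_1$. So $\|h_E\|_1\le\|h\|_1/4$. For $h=\hat\theta-\theta$, optimality gives $\|h\|_1\le2\|h_E\|_1+2\|\theta_{E^c}\|_1$, and the claim follows. ∎

### B.3 The Exact Threshold under Uniform Attributes

**Theorem 3.** Consider a sequence of instances with independent uniform attributes, $\ell\ge k^2$, and deterministic rewards $\theta$ of load $\alpha\to\infty$. Fix $\epsilon\in(0,1)$ and put

$$m^*=2k\alpha\log(\ell/\alpha).$$

(a) If $m\ge(1+\epsilon)m^*$, then $\theta$ is the unique minimizer of (BP) with probability tending to one.

(b) If $m\le(1-\epsilon)m^*$ and $\alpha/\log\log\ell\to\infty$, then $\theta$ is not a minimizer with probability tending to one.

**Remark:** The graph, signs and magnitudes of the coefficients are arbitrary. The extra hypothesis in (b) cannot simply be removed, as the remark after Theorem 4 shows.

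*Preliminaries.* Adding pairs shrinks the feasible set and keeps $\theta$ feasible. We may therefore take $m=\lceil(1+\epsilon)m^*\rceil$ in (a) and $m=\lfloor(1-\epsilon)m^*\rfloor$ in (b). Put

$$n=m/k,\qquad\Lambda=\log(\ell/\alpha),\qquad\omega=\sqrt{(\alpha+\log k)/n}.$$

Eventually $1\le\alpha\le k\le\sqrt\ell$. Thus $\log k\le\Lambda\le\log\ell$, $\Lambda\to\infty$ and $\omega\to0$. By Chernoff's bound, $n_i=(1+o(1))n$ uniformly in $i$ with probability tending to one (w.h.p.). We condition on such indices.

Let $E=\operatorname{supp}\theta$ and $\chi=\operatorname{sign}\theta$. Let $O$ be the set of quadratic monomials outside $E$.

**Lemma 3.** Let the multipliers $\xi_t$ be of one of two kinds:

(i) independent fair signs, independent of the data, in which case $\beta=1$;

(ii) $\xi_t=\langle u_{I_t},Z_t\rangle$ for fixed vectors $u_i$ supported on $E$ with $\|u_i\|_2\le\beta$.

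Define $z$ and $\nu\ge0$ by

$$\langle z,h\rangle=\sum_t\frac{\xi_t\langle h^{(I_t)},Z_t\rangle}{n_{I_t}},\qquad\nu^2=\max_i\frac1{n_i^2}\sum_{t\in T_i}\xi_t^2 .$$

There are random variables $W_1,W_2\ge0$ with $\mathbb EW_1\le K\beta\omega$ and $\mathbb EW_2\le K\omega\sqrt n$ such that, for all $h$,

$$|\langle z-\mathbb Ez,h\rangle|\le\nu\sqrt{2\Lambda}\,\|h_O\|_1+(W_1+\nu W_2)\,\|h\|_{2,1}.$$

*Proof. Coordinates outside $O$.* These are $E$ and the linear terms. By Lemma 1(b), they can be partitioned into sets $A_i$ of monomials containing $C_i$, with $|A_i|\le2\alpha+2$. Their contribution is at most $W_1\|h\|_{2,1}$, where $W_1=\max_i\|(z-\mathbb Ez)_{A_i}\|_2$.

Fix a unit vector $w$ supported on $A_i$. The terms of $\langle z,w\rangle$ are independent, term $t$ has $\psi_1$ norm at most $K\beta\|w^{(I_t)}\|_2/n$, and $\sum_j\|w^{(j)}\|_2^2\le2$. By (F3), with probability at least $1-2\mathrm e^{-x}$,

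$$|\langle z-\mathbb Ez,w\rangle|\le K\beta\big(\sqrt{x/n}+x/n\big).$$

Take a union bound over $i$ and over $\frac12$-nets of size at most $5^{2\alpha+2}$. This gives the same tail bound for $W_1$, with $x+K(\alpha+\log k)$ in place of $x$ on the right. Integrating yields $\mathbb EW_1\le K\beta\omega$.

*Coordinates in $O$.* The entries $Z_{t,e}$ with $e\in O$ are independent fair signs, and they are independent of $\xi$. Given $\xi$, the $z_e$ for $e\in O$ are therefore independent centered Rademacher sums. The variance is at most $\nu^2$ for $e=C_iS_u$ and at most $2\nu^2$ for $e=C_iC_j$.

For $e\in O$ put $r_e=(|z_e|/\nu-\sqrt{2\Lambda})_+$. Put $r_e=0$ outside $O$, and $r=0$ if $\nu=0$. Hoeffding's inequality gives $\mathbb P(r_e>y\mid\xi)\le2p_e\mathrm e^{-y^2/4}$ for $y\ge0$, where

$$p_e=\mathrm e^{-\Lambda}=\alpha/\ell\quad(e=C_iS_u),\qquad p_e=\mathrm e^{-\Lambda/2}\le\alpha/k\quad(e=C_iC_j).$$

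The last inequality uses $\ell\ge k^2$. Integrating gives $\mathbb E[\mathrm e^{r_e^2/8}\mid\xi]\le1+2p_e$. Since $\sum_{e\in O,\,e\ni i}p_e\le2\alpha$, conditional independence gives $\mathbb E\exp(\|r^{(i)}\|_2^2/8)\le\mathrm e^{4\alpha}$.

By Jensen's inequality, $W_2=\max_i\|r^{(i)}\|_2$ satisfies $\mathbb EW_2^2\le8(4\alpha+\log k)$. Finally, $|z_e|\le\nu\sqrt{2\Lambda}+\nu r_e$ on $O$, and $\sum_er_e|h_e|\le W_2\|h\|_{2,1}$. ∎

*Proof of Theorem 3(a).*

**Step 1: Kernel vectors have mass on $O$.** Let $\mathcal H=\{h:\|h\|_{2,1}\le1,\ \|h_O\|_1\le\sqrt{\alpha\omega}\}$ and

$$V=\sup_{h\in\mathcal H}\sum_t\frac{\mathbb E|\langle h^{(I_t)},Z_t\rangle|-|\langle h^{(I_t)},Z_t\rangle|}{n_{I_t}}\ \ge0 .$$

Apply (F1) and then case (i) of Lemma 3, where $\mathbb Ez=0$ and $\nu^2=(1+o(1))/n$. This gives

$$\mathbb EV\le2\nu\sqrt{2\Lambda\alpha\omega}+K\omega\le K\sqrt\omega .$$

A kernel vector in $\mathcal H$ with $\|h\|_{2,1}=1$ would force $V\ge1/\sqrt2$, by (2) and (F2). By Markov's inequality, w.h.p.

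$$\|h_O\|_1>\sqrt{\alpha\omega}\,\|h\|_{2,1}\qquad\text{for all }h\in\ker\mathbf F\setminus\{0\}.\tag{5}$$

**Step 2: A certificate from the optimal split.** Let $v$ be an optimal split of $E$. Use case (ii) of Lemma 3 with $u_{i,e}=\chi_ev_{i,e}$ and $\beta=\sqrt\alpha$. Since $\mathbb EZ_tZ_t^\top=\mathrm{Id}$ and the shares sum to one, $\mathbb Ez=\chi$.

Each $\xi_t^2$ has mean at most $\alpha$ and $\psi_1$ norm at most $K\alpha$. By (F3) with $x=2\log k$ and a union bound, w.h.p. $\nu^2\le(1+o(1))\alpha/n$. Hence $\nu\sqrt{2\Lambda}\le(1+\epsilon)^{-1/2}+o(1)$. Markov's inequality also gives $W_1+\nu W_2\le\omega^{3/4}\sqrt\alpha$ w.h.p.

**Step 3: Conclusion.** Let $h\ne0$ lie in the kernel, so that $\langle z,h\rangle=0$. Lemma 3 and (5) give

$$|\langle\chi,h\rangle|\le\big((1+\epsilon)^{-1/2}+o(1)+\omega^{1/4}\big)\|h_O\|_1<\|h_O\|_1 .$$

Therefore $\|\theta+h\|_1\ge\|\theta\|_1+\langle\chi,h\rangle+\|h_O\|_1>\|\theta\|_1$. ∎

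For the converse we bound the price of imitating a given vector with spurious columns.

**Lemma 4.** Fix $\tau\in(0,1/4)$. Let $M$ be an $n'\times\ell$ matrix of independent fair signs, and let $1\le L\le\log(\ell/n')$. Let $\mathcal G$ be the event $MM^\top\succeq(\ell/4)\,\mathrm{Id}$. For a fixed $y\in\mathbb R^{n'}$, put

$$\operatorname{cost}(y)=\min\{\|\gamma\|_1:M\gamma=y\},\qquad B(y)=\frac{\|y\|_2}{\sqrt{2(1-3\tau)L}}+\frac{\|y\|_\infty}\tau .$$

Then $\mathbb E[(\operatorname{cost}(y)-B(y))_+;\mathcal G]\le\zeta B(y)$, where $\zeta=\zeta(\tau,L)\to0$ as $L\to\infty$.

*Proof.* The case $y=0$ is trivial, so scale to $B(y)=1$. Then $\|y\|_\infty\le\tau$ and $\|y\|_2^2\le2(1-3\tau)L$. Let $\mu$ be the product law on $\{\pm1\}^{n'}$ with mean $y$. Its density with respect to the uniform law is $f(x)=\prod_t(1+y_tx_t)$. We have

$$\mathbb E_\mu\log f=\sum_t\sum_{j\ge1}\frac{y_t^{2j}}{2j(2j-1)}\le\frac{1+\tau^2}2\|y\|_2^2\le(1-2\tau)L,$$

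$$\operatorname{Var}_\mu\log f\le\sum_t\operatorname{artanh}^2y_t\le2\|y\|_2^2\le4L .$$

By Chebyshev's inequality, the set $\mathcal B=\{\log f>(1-\tau)L\}$ has $\mu(\mathcal B)\le p:=4/(\tau^2L)$.

Let $\tilde f=f\mathbf 1_{\mathcal B^c}$, and put $\gamma^0_u=\tilde f(M_u)/\ell$, where $M_u$ is column $u$. Under the uniform law, $\mathbb E\tilde f\le1$ and $\mathbb E\tilde f^2\le\mathrm e^{(1-\tau)L}$. The columns are independent and $n'/\ell\le\mathrm e^{-L}$, so

$$\mathbb E\|\gamma^0\|_1\le1,\qquad\operatorname{Var}\|\gamma^0\|_1\le\mathrm e^{-\tau L},\qquad\mathbb E\|M\gamma^0-\mathbb EM\gamma^0\|_2^2\le\mathrm e^{-\tau L}.$$

The bias is

$$y-\mathbb EM\gamma^0=\mu(\mathcal B)\,y+\mathbb E_\mu[(x-y)\mathbf 1_{\mathcal B}].$$

The covariance of $\mu$ is at most $\mathrm{Id}$, so by Cauchy–Schwarz the bias has norm at most $p\sqrt{2L}+\sqrt p$.

On $\mathcal G$, the least-norm solution of $M\gamma^1=y-M\gamma^0$ satisfies $\|\gamma^1\|_1\le\sqrt\ell\,\|\gamma^1\|_2\le2\|y-M\gamma^0\|_2$. The feasible vector $\gamma^0+\gamma^1$ proves the claim with $\zeta=2p\sqrt{2L}+2\sqrt p+3\mathrm e^{-\tau L/2}$. ∎

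*Proof of Theorem 3(b).* By Lemma 1(a), choose $g\ge0$ supported on $E$ with $\|g\|_{2,1}=1$ and $\|g\|_1=\sqrt\alpha$. Write $\chi g$ for the entrywise product, and put

$$y_i=\big(\langle(\chi g)^{(i)},Z_t\rangle\big)_{t\in T_i}.$$

Let $\operatorname{cost}(y_i)$ refer to the matrix with rows $S_t$, $t\in T_i$.

Suppose these costs are finite, and let $\gamma_i$ attain them. The vector $h$ with causal part $-\chi g$ and spurious parts $\gamma_i$ satisfies (2). For small $x>0$,

$$\|\theta+xh\|_1=\|\theta\|_1-x\Big(\sqrt\alpha-\sum_i\operatorname{cost}(y_i)\Big).\tag{6}$$

It thus suffices to show that $\sum_i\operatorname{cost}(y_i)<\sqrt\alpha$ w.h.p.

Put $b_i=\|g^{(i)}\|_2$, so that $\sum_ib_i=1$. The entries of $y_i$ are independent. In absolute value they are distributed as Rademacher sums with second moment $b_i^2$ and fourth moment at most $3b_i^4$. Hence $\operatorname{Var}\|y_i\|_2^2\le2n_ib_i^4$, and

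$$\mathbb E\big|\|y_i\|_2-\sqrt{n_i}\,b_i\big|\le\sqrt2\,b_i,\qquad\mathbb E\|y_i\|_\infty\le b_i\sqrt{2\log(1+2n_i)}.\tag{7}$$

Also $\log n\le\log(2\alpha)+\log\log\ell=o(\alpha)$. By Markov's inequality, w.h.p.

$$\sum_i\|y_i\|_2\le(1+o(1))\sqrt n,\qquad\sum_i\|y_i\|_\infty=o(\sqrt\alpha).$$

Take $\tau=\epsilon/6$ and $L=\log(\ell/(2n))=\Lambda-O(\log\Lambda)$. Then w.h.p.

$$\sum_iB(y_i)\le\Big(\sqrt{\tfrac{1-\epsilon}{1-\epsilon/2}}+o(1)\Big)\sqrt\alpha .$$

The $y_i$ depend only on the causal attributes, so Lemma 4 applies conditionally on those attributes. Since $n=o(\ell)$ and $k\le\sqrt\ell$, (F4) shows that all $k$ events $\mathcal G$ hold w.h.p. Summing Lemma 4 over $i$ and applying Markov's inequality gives, w.h.p.,

$$\sum_i\operatorname{cost}(y_i)\le(1+\sqrt\zeta)\sum_iB(y_i)<\sqrt\alpha .\qquad∎$$

### B.4 Recovery under Arbitrary Spurious Attributes

In this section Assumption 1 is imposed only on the $C_t$ and $I_t$. The number $\ell$ and the vectors $S_t\in\{\pm1\}^\ell$ are arbitrary, and may be chosen after seeing $\theta$ and the causal data. They still stay fixed within each pair.

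**Theorem 4.** Let $\theta\neq0$ have load $\alpha$, and let each attribute occur in at most $\Delta\ge1$ of its interactions. Let $\delta\in(0,1)$, and assume one of the following:

(a) $C$ takes each of its $2^k$ values with probability at least $p$, and $m\ge(k/p)\log(k2^k/\delta)$;

(b) $C$ is uniform, and $m\ge Kk\Delta^216^\alpha\log(k/\delta)$.

Then, with probability at least $1-\delta$, the following hold for every choice of spurious attributes.

1. The vector $\theta$ is a minimizer of (BP).
2. Every minimizer has $\hat\theta_{ij}=\theta_{ij}$ for all causal pairs.
3. A minimizer gives weight to $C_iS_u$ only if $\theta_i\ne0$ and $S_u$ is constant on $T_i$. If no such $(i,u)$ exists, then $\hat\theta=\theta$.

Conversely, for uniform $C$ and any $m$, there are spurious attributes for which $\theta$ is a minimizer with probability at most $\sqrt{2\log(1+2m/k)/\alpha}$.

**Remark:** If $S_u$ is constant on $T_i$, the columns of $C_i$ and $C_iS_u$ agree up to sign, so the exception in item 3 is unavoidable for (BP). For independent uniform attributes this has probability $2^{1-n_i}$, independently over $u$. Consequently, if $\theta$ has a linear term and $\Delta^216^\alpha\log k=o(\log\ell)$, the threshold for unique recovery is $(1+o(1))\,k\log_2\ell$, whatever the load.

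*Proof.* Let $E$ be the set of interactions of $\theta$, and let $h\in\ker\mathbf F$. The triangle inequality gives

$$\|\theta+h\|_1-\|\theta\|_1\ge\sum_i(\|\gamma_i\|_1-|h_i|)-\|H_E\|_1+\|H_{E^c}\|_1 .\tag{8}$$

By (2), $\|\gamma_i\|_1\ge|h_i+\langle H_i,C_t\rangle|$ for all $t\in T_i$. Choose $\varepsilon_i\in\{\pm1\}$ with $\varepsilon_ih_i=|h_i|$. Then

$$\|\gamma_i\|_1-|h_i|\ge\max_{t\in T_i}\langle\varepsilon_iH_i,C_t\rangle .\tag{9}$$

The right side no longer involves $S$.

**Case (a).** With probability at least $1-k2^k\mathrm e^{-mp/k}\ge1-\delta$, every $T_i$ contains every value of $C$. The maximum in (9) is then $\|H_i\|_1$. So the right side of (8) is at least $2\|H\|_1-\|H\|_1=\|H\|_1$.

**Case (b).** By Lemma 1(b), assign each pair of $E$ to an endpoint so that no attribute receives more than $D\le2\alpha+1$ pairs. Define

$$v_{ij}=\begin{cases}1&\text{if }\{i,j\}\in E\text{ is assigned to }i,\\ 1/\Delta&\text{if }\{i,j\}\in E\text{ is assigned to }j,\\ 0&\text{otherwise.}\end{cases}$$

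Fix $i$ and $w\in\mathbb R^k$ with $w_i=0$ and $\|w\|_1=1$. Put

$$w_0=\frac1{4\Delta}-\sum_jv_{ij}|w_j|\in[-1,1],\qquad f(C)=\prod_j\big(1+v_{ij}\operatorname{sign}(w_j)C_j\big).$$

Then $0\le f\le2^D(1+1/\Delta)^\Delta\le3\cdot2^D$, and $\mathbb E[f(C)(w_0+\langle w,C\rangle)]=1/(4\Delta)$. It follows that

$$\mathbb E(w_0+\langle w,C\rangle)_+\ge\frac1{12\cdot2^D\Delta}.$$

Apply Chernoff's bound to the $n_i$, and Lemma 2 with $\phi(x)=x_+$ to the $k$ coordinates of $Z_t$ that do not involve $S$. With probability at least $1-\delta$, the error on every $T_i$ is at most $\|(w_0,w)\|_1/(48\cdot2^D\Delta)$, uniformly in $(w_0,w)$.

Since $\|(w_0,w)\|_1\le2$, the empirical mean of the positive part is then strictly positive. So some $t\in T_i$ has $\langle w,C_t\rangle>-w_0$. By homogeneity, the maximum in (9) is at least

$$\sum_jv_{ij}|h_{ij}|-\frac{\|H_i\|_1}{4\Delta}.$$

Summing over $i$, the right side of (8) is at least

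$$\Big(1+\frac1\Delta\Big)\|H_E\|_1-\frac{\|H\|_1}{2\Delta}-\|H_E\|_1+\|H_{E^c}\|_1\ge\frac{\|H\|_1}{2\Delta}.$$

**Conclusion in both cases.** Items 1 and 2 follow. For a minimizer $\theta+h$ we now have $H=0$, and so

$$0=\sum_i\big(|\theta_i+h_i|-|\theta_i|+\|\gamma_i\|_1\big).$$

By (9), $\|\gamma_i\|_1\ge|h_i|$. Every summand is thus nonnegative, and hence zero. This forces $\|\gamma_i\|_1=|h_i|$, and both vanish if $\theta_i=0$.

Equation (2) now reads $\langle\gamma_i,S_t\rangle=-\varepsilon_i\|\gamma_i\|_1$ on $T_i$. So $S_{t,u}=-\varepsilon_i\operatorname{sign}\gamma_{i,u}$ for all $t\in T_i$ whenever $\gamma_{i,u}\ne0$. This proves item 3.

**The converse.** Let the spurious columns run through all $2^m$ sign patterns on the sample. The cube is the convex hull of its vertices, so $\operatorname{cost}(y)\le\|y\|_\infty$.

Take $g$ and $y_i$ as in the proof of Theorem 3(b). Identity (6) and the second bound in (7), conditional on the indices, hold for every $m$. If $\theta$ is a minimizer, then (6) forces $\sum_i\|y_i\|_\infty\ge\sqrt\alpha$. By (7) and Jensen's inequality in $n_i$, this sum has mean at most $\sqrt{2\log(1+2m/k)}$. Markov's inequality completes the proof. ∎

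### B.5 Limits for Every Estimator

**Proposition 5.** Let the attributes have any law. Let $\theta$ have independent standard Gaussian coefficients on a nonempty set $E$ of causal monomials, and zeros elsewhere. The following hold for every estimator $\tilde\theta$, even one that knows $E$.

(a) $\mathbb P(\tilde\theta=\theta)\le m/(k\rho(E))$.

(b) If $k\le m\le k^2/10$, then for a suitable $E$, depending only on $k$ and $m$, we have $\|\tilde\theta-\theta\|_2\ge c\,(k/m)\|\theta\|_1$ with probability at least $1/4$.

**Remark:** A clique with $s$ edges has $\rho\asymp\sqrt s$, so order $k\sqrt s$ pairs are necessary. Part (b) shows that (1) cannot hold for $k\le m\ll k^2/\log N$.

A condition on the law is needed as well. If $C_1=C_2=1$ in all sampled answers, then $C_1C_2$ has the same differences as $C_1+C_2$ and half its $\ell_1$ norm. So (BP) misses this two-term reward for every $m$, although (1) asserts exact recovery for large $k$.

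*Proof.* For $U\subseteq[k]$, only pairs with $I_t\in U$ constrain the coefficients on $E[U]$. Their number $J$ has mean $m|U|/k$. Given the data, $\theta$ is a standard Gaussian on an affine subspace of dimension at least $|E[U]|-J$.

(a) Let $U$ attain $\rho(E)$. The conditional law has no atoms unless $J\ge|E[U]|$. By Markov's inequality, this event has probability at most $m/(k\rho(E))$.

(b) Let $E$ consist of all pairs in a set $U$ of size $\lceil8m/k\rceil+1\le10m/k\le k$. Then $\mathbb EJ\le|E|/4$, so with probability at least $1/2$ the dimension is at least $|E|/2$. Among balls of a given radius, the centered one has the largest Gaussian measure. So, given such data, $\|\tilde\theta-\theta\|_2\ge c\sqrt{|E|}$ with probability at least $0.9$.

By Markov's inequality, $\|\theta\|_1>5|E|$ has probability at most $0.2$. Hence, with probability at least $0.45-0.2=1/4$, the error is at least $c\|\theta\|_1/\sqrt{|E|}$. The claim follows from $\sqrt{|E|}\le10m/k$. ∎
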